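# Sharing the Recommender: Tight Efficiency Bounds for Information-Aware Auto-Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

An information-aware auto-bidder buys the impressions that most reduce a recommendation model's uncertainty about its own content. Liu et al. (2026) proposed this approach for one creator. A platform, however, has many creators, and they all train the same model. We determine how efficiently such a market produces information. For a model with $d$ parameters, the worst-case price of anarchy lies between $d$ and $d+1$, however many creators participate. If the platform spends an additional fraction $\delta\le1$ of the creators' total budget on exploration, the best possible guarantee becomes $\Theta(\min\{d,\sqrt{d/\delta}\})$. The square-root bound also holds for sequential greedy purchases, without an equilibrium assumption. A loss of order $\sqrt d$ is unavoidable for *every* feature set, under every affordable exploration policy and price list fixed in advance. We then remove this loss by pooling bids and adding calibrated noise to each creator's predictions. The resulting mechanism is truthful in dominant strategies. With $n$ equal budgets, it is within a factor $\exp(\min\{1,d/n\})$ of the optimum, and no truthful mechanism improves the order of the exponent.

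## 1 Introduction

Paid promotion gives a creator both exposure and training data. Liu et al. (2026) argue that creators should bid for the data as well as for the clicks. They measure its value by the reduction in prediction variance on a validation set, and they design a paced bidder for a surrogate of this quantity. Their analysis concerns a single campaign.

Whether a platform should offer such a bidder to everyone is a different question. Each purchased impression updates a shared model, but its buyer counts only her own benefit. Constant-factor efficiency guarantees for auto-bidding, such as that of Aggarwal et al. (2019), assume that an impression benefits only its winner. They do not apply here.

Three challenges arise. The first is that the market fails in two ways. Creators can overlook impressions that are moderately useful to everyone. They can also leave a common need for others to finance.

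Second, the platform does not know which audiences matter to each creator. It can explore, set reserve prices or boost informative impressions, but it must choose these policies without seeing the objectives they should serve.

Finally, asking for the objectives creates an incentive problem. A creator can omit the audiences she shares with others and direct more of the common budget toward the rest.

Our contributions are as follows.

- **Modeling.** We formulate information-aware bidding as a market with private validation sets and one shared model. The formulation covers first-price and second-price pacing with limited supply.
- **Equilibrium Analysis.** We determine the price of anarchy up to an additive $1$. We also determine, up to a constant factor, how much any exploration budget can reduce it (Theorems 1 and 2). The square-root bound extends to indivisible purchases made in any order (Theorem 3).
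- **A Universal Barrier.** We show that no feature set, advance exploration policy or fixed price list avoids a loss of order $\sqrt d$ at bounded cost to the platform (Theorem 4).
- **Mechanism Design.** We adapt the partial allocation rule of Cole et al. (2013), whose general guarantee is a factor $e$ for each participant. For prediction variance, we prove that the *product* of these factors over all creators is at most $e^d$ (Theorem 5). A lower bound of the same order holds for every truthful mechanism (Theorem 6).

Thus, with many creators, selfish bidding can lose a factor polynomial in $d$, while the loss required for truthfulness vanishes.

## 2 Preliminaries

### 2.1 Content Promotion Paradigm

**System Model.** There are finitely many impression types. Type $t$ has a nonzero feature vector $x_t\in\mathbb R^d$, a supply $s_t\in[0,\infty]$, and an outside price $z_t>0$. The outside price is the reserve or the best bid from other advertisers. Supply is *ample* if every $s_t$ is infinite. Quantities are divisible unless stated otherwise.

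Buying quantities $q_t$ gives the information matrix
$$M=M_0+\sum_t q_t\,x_tx_t^\top .$$
Here $M_0\succ0$ consists of a ridge $\gamma I$ and any exploration data bought by the platform. In a Gaussian linear model, $M^{-1}$ is the posterior covariance. For a click model it is the usual local approximation, with $x_tx_t^\top$ the Fisher information of one impression.

There are $n$ creators. Creator $i$ has committed a budget $b_i>0$ to information acquisition, and we normalize $\sum_i b_i=1$. Her validation set has second-moment matrix $J_i\succeq0$, with $J_i\ne0$. We call $J_i$ her *target*. Her loss is the prediction variance
$$f_i(M)=\operatorname{tr}(J_iM^{-1}).$$
This is the I-optimality criterion that the surrogate of Liu et al. is meant to reduce. Write $\langle A,B\rangle=\operatorname{tr}(AB)$, and define
$$G_i=-\nabla\log f_i(M)=\frac{M^{-1}J_iM^{-1}}{f_i(M)},\qquad v_i(t)=x_t^\top G_ix_t .$$
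Then $v_i(t)$ is her marginal value for type $t$, and $\langle G_i,M\rangle=1$.

**Definition 1 (Pacing Equilibrium).** An equilibrium consists of purchases within the available supply, unit payments $p_{it}\ge z_t$, and shadow prices $\lambda_i\ge0$. With values evaluated at the resulting matrix $M$, it satisfies three conditions.

- **(E1)** If creator $i$ buys type $t$, then $v_i(t)\ge\lambda_ip_{it}$.
- **(E2)** If type $t$ is not sold out, then $v_i(t)\le\lambda_iz_t$ for every $i$.
- **(E3)** Creator $i$ spends at most $b_i$, with equality if $\lambda_i>0$.

These are the pacing conditions (cf. Conitzer et al., 2022) that do not depend on the payment rule. A winner may pay her paced value $v_i(t)/\lambda_i$, a shaded bid, or the second price.

Equilibria exist. By Lemma 1 below, buying at prices $z_t$ is a game with continuous concave payoffs $-\log f_i$ on a compact convex joint strategy set. Such a game has an equilibrium (Rosen, 1965), and its optimality conditions imply (E1)–(E3). With ample supply, the definition says that each creator spends her budget on types with the best value per unit price. This is exactly a Nash equilibrium of the purchasing game.

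**Problem Formulation.** Let $\mathcal M$ be the set of matrices that a planner can obtain from $M_0$ by spending the total budget $1$ at outside prices, within the available supply. The *efficiency loss* of an outcome with losses $L_1,\dots,L_n$ is
$$\Gamma=\max_{M'\in\mathcal M}\ \prod_i\left(\frac{L_i}{f_i(M')}\right)^{b_i}.$$
This is the budget-weighted Nash welfare ratio. It does not depend on how each target is scaled. The *price of anarchy* is the supremum of $\Gamma$ over creator populations and equilibria.

Our equilibrium results do not depend on this choice of average. The upper bounds hold for the arithmetic mean of the ratios. In the lower bounds, one plan improves every creator by the stated factor.

### 2.2 The Dilemma of a Shared Model

Suppose the types are the coordinate vectors $e_j$ and all sign vectors in $\{\pm1\}^d$, with unit prices and ample supply. There are $d$ creators with equal budgets, and $J_j=e_je_j^\top$.

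If creator $j$ buys only $e_j$, then $M=(\gamma+1/d)I$. Her marginal value for a vector is proportional to the square of its $j$th coordinate, so this is an equilibrium. A planner who spreads the budget uniformly over the sign vectors obtains $(\gamma+1)I$. As $\gamma\to0$, every creator's variance improves by a factor tending to $d$.

This is the weighing problem of Hotelling (1944), played by selfish agents. Each creator buys optimally for herself, yet the group uses its budget $d$ times less effectively than it could.

### 2.3 Optimal Experimental Design

We use two elementary properties of prediction variance.

**Lemma 1.** Let $f(M)=\operatorname{tr}(JM^{-1})$, and let $M,P\succ0$. Put $G=M^{-1}JM^{-1}/f(M)$ and $\rho=f(M)/f(P)$. Then
$$\text{(a)}\quad\rho\le\langle G,P\rangle,\qquad\qquad\text{(b)}\quad\rho\,G\preceq M^{-1}PM^{-1}.$$
In particular, $G\preceq M^{-1}$, and $\log f$ is convex.

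The proof is in Appendix A.1. Part (a) says that a creator with much to gain has high marginal values. Part (b) says that her purchases must then carry substantial information in the directions that $P$ improves. Multiplying these two estimates will give the square root.

## 3 Methods

We consider two platform policies. The first uses no reports from creators (Section 3.1). The second pools their bids (Section 3.2) and makes truthful reporting optimal (Section 3.3).

### 3.1 Platform Exploration

Before the auctions, the platform solves
$$\max_{0\le q_t\le s_t}\ \log\det\Big(\gamma I+\sum_tq_tx_tx_t^\top\Big)\quad\text{subject to}\quad\sum_tz_tq_t\le\delta. \tag{1}$$
It buys the solution, whose matrix becomes $M_0$. Creators bid for the remaining supply.

Let $\nu\ge0$ be the budget multiplier in (1). Every purchased type satisfies $x_t^\top M_0^{-1}x_t\ge\nu z_t$. Multiplying by $q_t$ and summing gives $\nu\delta\le d$. Every type with supply remaining satisfies the reverse inequality, and hence
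$$x_t^\top M_0^{-1}x_t\le z_t\,d/\delta. \tag{2}$$
This is the argument of Kiefer and Wolfowitz (1960), with prices and capacities.

### 3.2 Two-Stage Pooled Bidding

Each creator now reports a target. The platform selects
$$M^*\in\arg\min_{M\in\mathcal M}\ \sum_i b_i\log f_i(M). \tag{3}$$
The optimality conditions of this convex program describe one paced bidder acting for all creators.

1. **Campaign level.** Compute the budget multiplier $\lambda$ and the matrix $\bar G=\sum_ib_iG_i$ at $M^*$.
2. **Impression level.** Buy type $t$ if $x_t^\top\bar Gx_t>\lambda z_t$, and decline it if the inequality is reversed. Resolve ties as in the solution of (3).

An impression is now valued by its benefit to all creators. Its score is one quadratic form, whatever the value of $n$.

### 3.3 Noise Calibration

The platform computes a separate prediction for each post. It can therefore charge a creator, in accuracy, for the effect of her report on everyone else. Let $\hat\theta$ be the posterior mean of the model parameter.

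> **Algorithm 1: Truthful Pooled Bidding**
>
> **Input:** budgets $b_i$ and reported targets $J_i$.
>
> 1. Solve (3), buy the corresponding impressions, and compute $\hat\theta$.
> 2. For each creator $i$, compute
> $$\tau_i=\frac1{b_i}\left[\sum_{j\ne i}b_j\log f_j(M^*)-\min_{M\in\mathcal M}\sum_{j\ne i}b_j\log f_j(M)\right].$$
> 3. Score her content with $\hat\theta+\xi_i$, where $\xi_i\sim\mathcal N\big(0,(e^{\tau_i}-1)(M^*)^{-1}\big)$ is independent noise.

Creator $i$ receives error covariance $e^{\tau_i}(M^*)^{-1}$. The algorithm solves $n+1$ convex programs and needs no subsidy.

Step 2 is the partial allocation formula of Cole et al. (2013), which is a Groves (1973) charge on a logarithmic scale. The new part is the bound on its total size.

## 4 Theoretical Analysis

We first bound the loss from selfish bidding, at equilibrium (Section 4.1) and along greedy purchase sequences (Section 4.2). We then establish the limit of policies fixed in advance (Section 4.3). Finally, we analyze Algorithm 1 and prove its optimality (Sections 4.4 and 4.5).

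### 4.1 Price of Anarchy

**Theorem 1 (Equilibrium Efficiency).** Let $M$ be the matrix of any pacing equilibrium. For every $M'\in\mathcal M$,
$$\sum_ib_i\frac{f_i(M)}{f_i(M')}\le1+\min\{n,d\}.$$
If the platform first explores according to (1) with $\delta>0$, then also
$$\sum_ib_i\frac{f_i(M)}{f_i(M')}\le1+\sqrt{d+d/\delta}.$$

The proof is in Appendix A.2. Neither bound depends on the feature norms, the ridge, the prices or the number of types. Together with Section 2.2, the first bound places the worst-case price of anarchy without exploration between $d$ and $d+1$.

No other exploration policy gives a better trade-off.

**Theorem 2 (Optimality of the Exploration Trade-off).** Let $d\ge2$, $0<\delta\le1$ and $0<\gamma\le1/d$. There is a market with unit prices and ample supply that has the following property. After any exploration purchase of cost at most $\delta$, some creator population has an equilibrium $M$ and a plan $M'\in\mathcal M$ with
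$$\frac{f_i(M)}{f_i(M')}\ge\frac1{300}\min\{d,\sqrt{d/\delta}\}\qquad\text{for every }i.$$

The proof is in Appendix A.3. It uses only equal budgets and rank-one targets.

### 4.2 Efficiency Without Equilibrium

Campaigns may end before an equilibrium is reached. Suppose supply is ample and creators buy whole impressions, one at a time, in any order. At the current matrix $M$, the active creator $i$ buys a type maximizing
$$\frac{f_i(M)-f_i(M+x_tx_t^\top)}{z_t}.$$
Let $b_i$ be her total expenditure, normalized as before. Let $M^{(i)}$ be the matrix just after her last purchase.

**Theorem 3 (Sequential Efficiency).** Suppose the platform first explores according to (1), and put $\ell=(d/\delta)\max_tz_t$. For every purchase order and every $M'\in\mathcal M$,
$$\sum_ib_i\frac{f_i(M^{(i)})}{f_i(M')}\le1+\sqrt{2(1+\ell)\,d/\delta}.$$

The proof is in Appendix A.4. If the exploration budget can pay for $d$ of the most expensive impressions, the bound is at most $1+2\sqrt{d/\delta}$. Each creator is evaluated when her own campaign ends, while the planner may spend all budgets at the start.

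### 4.3 A Universal Square-Root Barrier

Theorem 2 uses a special feature set. One might expect simpler features, or adjusted prices, to avoid the loss.

Fix any market with ample supply. Let the platform choose any $M_0\succ0$ and any list of positive prices $p_t$ charged to creators. These prices may lie above or below the outside prices, so they cover reserves, discounts and multiplicative boosts by impression type. In equilibrium, creator $i$ spends her budget on types maximizing $v_i(t)/p_t$.

Call the policy *$A$-affordable* if the following holds for every creator population of total budget $1$. Each equilibrium matrix satisfies $M\preceq\sum_tq_tx_tx_t^\top$ for some $q\ge0$ with $\sum_tz_tq_t\le A$. For example, unchanged prices and $\delta\le1$ give $A=3$ whenever information dominating the ridge can be bought for at most $1$.

**Theorem 4 (Universal Lower Bound).** For every market with ample supply and every $A$-affordable policy, some creator population has an equilibrium $M$ and a plan $M'\in\mathcal M$ with
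$$\frac{f_i(M)}{f_i(M')}\ge\frac{\sqrt d}{8A}\qquad\text{for every }i.$$
Each creator's validation set consists of at most two weighted feature vectors from the market.

The proof is in Appendix A.5. Consider a constant exploration share and a sufficiently small ridge. Theorems 1 and 4 show that the best attainable price of anarchy is $\Theta(\sqrt d)$ for every feature set spanning $\mathbb R^d$.

### 4.4 Truthfulness and Near-Optimal Efficiency

Algorithm 1 avoids this barrier by using the creators' reports.

**Theorem 5 (Truthful Pooling).** Let $\mathcal M$ be any nonempty compact convex set of positive definite matrices. In Algorithm 1, reporting the true target is a dominant strategy. For all reports,
$$0\le\tau_i\le1\quad\text{for every }i,\qquad\qquad\sum_{i=1}^n\tau_i\le\operatorname{rank}\Big(\sum_iJ_i\Big)\le d.$$
Consequently, under truthful reporting,
$$\Gamma\le\exp\Big(\min\big\{1,\ d\max_ib_i\big\}\Big).$$

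The proof is in Appendix A.6. The bound on $\sum_i\tau_i$ does not grow with $n$. At most $d/\varepsilon$ creators have their variance inflated by more than $e^\varepsilon$. The bound is also linear in $d$, although the mechanism chooses among matrices with $d(d+1)/2$ free entries.

Only convexity and compactness of $\mathcal M$ are needed. The theorem therefore also covers creator-specific features, shared slot capacities and convex purchase costs.

### 4.5 Optimality Among Truthful Mechanisms

A general mechanism maps reports to a possibly random matrix $M\in\mathcal M$ and error covariances $\Sigma_i\succeq M^{-1}$. It may degrade different directions for different creators. Creator $i$ has loss $L_i=\mathbb E\operatorname{tr}(J_i\Sigma_i)$. The mechanism is *truthful* if her true report always minimizes this loss.

**Theorem 6 (Price of Truthfulness).** There is an absolute constant $c>0$ with the following property. Let $d$ be even, and let $n$ be a multiple of $2d$. There is a market with one-hot features and $n$ equal budgets in which every truthful mechanism has
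$$\Gamma\ge\exp(c\,d/n)$$
on some profile of targets.

The proof is in Appendix A.7. If $n<2d$ is a multiple of four, using only $n/2$ coordinates gives a lower bound of $e^{c/2}$. Thus the exponent in Theorem 5 has the right order in both regimes. For small $\varepsilon$, the market size needed for a truthful $(1+\varepsilon)$-approximation is of order $d/\varepsilon$.

## 5 Related Work

### 5.1 Optimal Experimental Design

Allen-Zhu et al. (2021) and Lau and Zhou (2020) round fractional designs for a single experimenter. Eghbali et al. (2018) and Pronzato and Wang (2020) study online selection. Mussmann (2026) analyzes myopic variance reduction, and Liang and Mu (2020) show how myopic information acquisition can become trapped. These works have one objective. Here the loss comes from different objectives sharing one information matrix, and it persists when every buyer optimizes exactly.

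### 5.2 Auto-Bidding and Strategic Data Collection

Deng et al. (2021) use boosts to improve auto-bidding auctions. Gaitonde et al. (2023) prove efficiency of pacing without convergence. Both treat impressions as private goods.

Free riding on public goods is classical (Bergstrom et al., 1986). For statistical models, Gast et al. (2020) and Blum et al. (2021) quantify it in terms of the number of agents, and square-root losses already appear there. The closest model is that of Huang et al. (2023), in which agents choose costly contributions to a shared experimental design. They identify a special role for D-optimality and design contribution mechanisms.

Our creators have fixed budgets and private targets. To our knowledge, the dimension-only bounds, the exploration trade-off and the lower bound for every feature set are new.

### 5.3 Truthful Mechanisms Without Transfers

The truthfulness argument and the bound $\tau_i\le1$ follow Cole et al. (2013). Reduced accuracy has been used as an incentive by Karimireddy et al. (2022) and Chen et al. (2023). Rob (1982) shows that pivotal charges vanish asymptotically under distributional assumptions. Fain et al. (2016) obtain approximately truthful, fair budgeting in large populations.

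Theorems 5 and 6 give a finite, worst-case rate under exact truthfulness. Huang et al. (2026) prove dimension-dependent bounds for a different strategic regression problem, in which agents misreport labels.

## 6 Conclusion

Individually optimal information-aware bidding can train a shared model $d$ times less efficiently than coordinated bidding. A constant share of platform exploration reduces the loss to order $\sqrt d$, and no affordable exploration policy or price list fixed in advance does better. Pooled bidding with calibrated noise is truthful and reduces the loss to $1+O(d/n)$, which is the optimal order.

These results treat budgets as committed and measure information by posterior variance. They do not address the click component of the objective or how creators choose their budgets. Theorems 1 and 3 also assume that every creator can bid on every type. It remains open how efficient a truthful mechanism can be if it must serve the same model to all creators.

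## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Apply Cauchy–Schwarz in the Frobenius inner product to $P^{-1/2}J^{1/2}$ and $P^{1/2}M^{-1}J^{1/2}$. This gives
$$f(M)^2\le f(P)\operatorname{tr}(M^{-1}JM^{-1}P)=f(P)\,f(M)\,\langle G,P\rangle,$$
which is (a). Equality holds at $P=M$. Hence $1/f$ is a minimum of linear functions and is concave, so $\log f$ is convex.

A positive semidefinite matrix is at most its trace times the identity. Applying this to $P^{-1/2}JP^{-1/2}$ gives $J\preceq f(P)P$. Multiplying on both sides by $M^{-1}$ and dividing by $f(P)$ gives (b). Taking $P=M$ gives $G\preceq M^{-1}$. ∎

### A.2 Proof of Theorem 1

Write $M=M_0+\sum_iM_i$, where $M_i$ is the information bought by creator $i$. Let $q'$ be the planner's purchase, and define
$$N=\sum_{t\text{ not sold out}}q'_t\,x_tx_t^\top,\qquad\rho_i=\frac{f_i(M)}{f_i(M+N)}\ge1 .$$
The equilibrium already contains the whole supply of each sold-out type. Hence $M'\preceq M+N$, and it suffices to bound $\sum_ib_i\rho_i$.

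**Step 1: Use the equilibrium conditions.** Lemma 1(a), (E2) and the planner's budget give
$$\rho_i-1\le\langle G_i,N\rangle\le\lambda_i .$$
Conditions (E1) and (E3) give $b_i\lambda_i\le\langle G_i,M_i\rangle$. Therefore
$$b_i(\rho_i-1)\le\langle G_i,M_i\rangle. \tag{4}$$

**Step 2: The linear bound.** The right side of (4) is at most $\langle G_i,M\rangle=1$. It is also at most $\operatorname{tr}(M^{-1}M_i)$, and these traces sum to at most $d$. Summing (4) proves the first claim.

**Step 3: The square-root bound.** Multiply (4) by $\rho_i$ and apply Lemma 1(b) with $P=M+N$. Since $\sum_iM_i\preceq M$,
$$\sum_ib_i\rho_i(\rho_i-1)\le\Big\langle M^{-1}(M+N)M^{-1},\sum_iM_i\Big\rangle\le d+\operatorname{tr}(M^{-1}N).$$
Every type in $N$ had supply remaining after exploration. By (2) and $M\succeq M_0$, we get $\operatorname{tr}(M^{-1}N)\le d/\delta$. Finally,
$$\Big(\sum_ib_i(\rho_i-1)\Big)^2\le\sum_ib_i(\rho_i-1)^2\le\sum_ib_i\rho_i(\rho_i-1)\le d+d/\delta .\qquad∎$$

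### A.3 Proof of Theorem 2

**Step 1: The market.** Let $k$ be the largest power of two not exceeding $\min\{d,\sqrt{d/(2\delta)}\}$. Form $\lfloor d/k\rfloor\ge d/(2k)$ disjoint blocks of $k$ coordinates. The types are all coordinate vectors and, in each block, the vectors $h_1/2,\dots,h_k/2$. Here the $h_l\in\{\pm1\}^k$ are the rows of a Hadamard matrix.

All information matrices are block diagonal. Some block receives exploration expenditure at most $2k\delta/d\le1/k$. We work within that block.

**Step 2: The creators.** Call $h_l$ *heavy* if the platform spends more than $8/k^2$ on $h_l/2$, and *light* otherwise. Fewer than $k/8$ rows are heavy. Let $y_j$ be the orthogonal projection of $e_j$ onto the span of the light rows. Then
$$y_j^\top e_j\ge\tfrac78,\qquad|y_j^\top e_m|\le\tfrac18\quad(m\ne j),\qquad|y_j^\top h_l/2|\le\tfrac12 .$$

Take $k$ creators with budget $1/k$ each, and let creator $j$ buy $e_j$. Let $M$ be the resulting matrix, and set $J_j=My_jy_j^\top M$. Her marginal value for a feature $x$ is proportional to $(y_j^\top x)^2$. This is largest at $e_j$, so the purchases form an equilibrium.

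**Step 3: The improvement.** On the block, $M\succeq I/k$. Hence
$$f_j(M)=y_j^\top My_j\ge\|y_j\|^2/k.$$
The ridge, the creators' purchases and the exploration of coordinate vectors each have operator norm at most $1/k$. The exploration of Hadamard vectors has each light row as an eigenvector, with eigenvalue at most $(8/k^2)(k/4)=2/k$. Thus $\|My_j\|\le5\|y_j\|/k$.

The planner spends $1/k$ on each $h_l/2$, which gives $M'\succeq I/4$ on the block. Therefore
$$f_j(M')\le4\|My_j\|^2\le100\|y_j\|^2/k^2 .$$
Every creator improves by a factor of at least $k/100$. The claim follows from $k\ge\min\{d,\sqrt{d/\delta}\}/(2\sqrt2)$. ∎

### A.4 Proof of Theorem 3

Write $M'=M_0+N$ and $r_i=f_i(M^{(i)})/f_i(M')$. Define the potential
$$\Psi(M)=\log\det M-\operatorname{tr}(NM^{-1}).$$
Consider one purchase. At the current matrix $M$, creator $i$ buys a feature $x$ at price $z$. Put
$$a=x^\top M^{-1}x,\qquad g=\frac{x^\top G_ix}{1+a},\qquad\rho=\frac{f_i(M)}{f_i(M+N)}.$$
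By the Sherman–Morrison formula, $g$ is her marginal gain divided by $f_i(M)$. Since $M_0\preceq M\preceq M^{(i)}$, we have $\rho\ge\max\{1,r_i\}$.

By (2), every type has $x_t^\top M^{-1}x_t\le\ell$. Her greedy choice therefore implies $x_t^\top G_ix_t\le(1+\ell)\,z_t\,g/z$ for every $t$. The purchase $N$ costs at most $1$, so Lemma 1(a) gives
$$\rho-1\le\langle G_i,N\rangle\le(1+\ell)\,g/z. \tag{5}$$

Next, Sherman–Morrison, the inequality $\log(1+a)\ge a/(1+a)$, and Lemma 1(b) give
$$\Psi(M+xx^\top)-\Psi(M)\ge\frac{x^\top M^{-1}(M+N)M^{-1}x}{1+a}\ge\rho\,g. \tag{6}$$
Combining (5) and (6),
$$z\,(r_i-1)_+^2\le z\,\rho(\rho-1)\le(1+\ell)\big[\Psi(M+xx^\top)-\Psi(M)\big].$$

Let $M_0+Q$ be the final matrix. Both $Q$ and $N$ cost at most $1$, so (2) yields
$$\Psi(M_0+Q)-\Psi(M_0)\le\operatorname{tr}(M_0^{-1}Q)+\operatorname{tr}(M_0^{-1}N)\le2d/\delta .$$
Summing over all purchases gives $\sum_ib_i(r_i-1)_+^2\le2(1+\ell)d/\delta$. Cauchy–Schwarz completes the proof. ∎

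### A.5 Proof of Theorem 4

Put $\eta=d^{-1/2}$, and let
$$\mathcal P=\Big\{M_0+\sum_tq_tx_tx_t^\top:\ q\ge0,\ \sum_tp_tq_t\le1\Big\}.$$

**Step 1: A family of equilibria.** Fix $\alpha\in\{0,1\}$ and a nonzero vector $u$. Let $M$, with purchase vector $q$, maximize
$$\eta\log\det M-\alpha\log(u^\top M^{-1}u)$$
over $\mathcal P$. With $g=u^\top M^{-1}u$, the gradient at $M$ is
$$K=\eta M^{-1}+\frac{\alpha}{g}M^{-1}uu^\top M^{-1}\succ0 .$$
Thus $q$ spends the whole budget, and it buys only types maximizing $x_t^\top Kx_t/p_t$.

For each purchased type $t$, introduce a creator with budget $p_tq_t$ who buys that type. Give her the target
$$J_t=\eta\,\frac{x_tx_t^\top}{x_t^\top M^{-1}x_t}+\frac\alpha g\,uu^\top .$$
By Cauchy–Schwarz, $x^\top M^{-1}J_tM^{-1}x\le x^\top Kx$ for all $x$, with equality at $x=x_t$. Type $t$ therefore has the best value per unit price for her. Hence $M$ is an equilibrium matrix.

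**Step 2: Choose the common need.** Let $D$ be the maximizer for $\alpha=0$. It is an equilibrium matrix, so affordability gives $D\preceq\sum_tq'_tx_tx_t^\top$ with $\sum_tz_tq'_t\le A$. Taking the inner product with $D^{-1}$ shows that some type $t_0$ satisfies $x_{t_0}^\top D^{-1}x_{t_0}\ge z_{t_0}d/A$. Set $u=x_{t_0}/\sqrt{z_{t_0}}$. Then the information $uu^\top$ costs $1$ at outside prices, and
$$u^\top D^{-1}u\ge d/A .$$

**Step 3: The common need remains poorly served.** Let $M$ be the maximizer for this $u$ and $\alpha=1$. The first-order conditions at $D$ and at $M$ give, respectively,
$$\operatorname{tr}(D^{-1}M)\le d,\qquad\eta\big(\operatorname{tr}(M^{-1}D)-d\big)\le1-\frac{u^\top M^{-1}DM^{-1}u}{g}\le1 .$$
If $\mu_1,\dots,\mu_d>0$ are the eigenvalues of $D^{-1}M$, it follows that
$$\sum_j(\mu_j+\mu_j^{-1}-2)\le1/\eta .$$
Each summand is nonnegative. Hence every $\mu_j\le2+1/\eta\le3/\eta$, so $M\preceq(3/\eta)D$. Consequently,
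$$g\ge\frac\eta3\,u^\top D^{-1}u\ge\frac{\sqrt d}{3A}.$$

**Step 4: The improvement.** By affordability, half the planner's budget buys information at least $M/(2A)$. The other half buys $uu^\top/2$. The resulting matrix satisfies $(M')^{-1}\preceq2A\,M^{-1}$ and $u^\top(M')^{-1}u\le2$. For every creator $t$,
$$f_t(M)=1+\eta,\qquad f_t(M')\le2A\eta+\frac2g\le\frac{8A}{\sqrt d}.\qquad∎$$

### A.6 Proof of Theorem 5

**Step 1: Truthfulness.** Fix the other reports, and let $f_i$ be creator $i$'s true loss function. If her report produces $M^*$, her loss $L_i=e^{\tau_i}f_i(M^*)$ satisfies
$$b_i\log L_i=\Big[b_i\log f_i(M^*)+\sum_{j\ne i}b_j\log f_j(M^*)\Big]-\min_{M\in\mathcal M}\sum_{j\ne i}b_j\log f_j(M).$$
The last term does not depend on her report. A truthful report makes $M^*$ minimize the bracket over $\mathcal M$, so it is optimal for her.

**Step 2: Assign a leverage to each creator.** From now on, all targets are the reported ones. Define
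$$W_j=\frac{(M^*)^{-1/2}J_j(M^*)^{-1/2}}{f_j(M^*)},\qquad S=\sum_jb_jW_j .$$
Each $W_j$ is positive semidefinite with trace $1$. Let $\ell_i$ be the least number such that $b_iW_i\preceq\ell_iS$. Since $b_iW_i\preceq S$, we have $\ell_i\le1$.

On the range of $S$, the number $\ell_i$ is the largest eigenvalue of $b_iS^{-1/2}W_iS^{-1/2}$. These matrices sum to the identity on that range. Bounding each largest eigenvalue by the trace gives
$$\sum_i\ell_i\le\operatorname{rank}S=\operatorname{rank}\Big(\sum_iJ_i\Big).$$
By definition $\tau_i\ge0$. It remains to prove $\tau_i\le\ell_i$.

**Step 3: Reduce to scalars.** Fix $i$, and let $M$ attain the minimum in the definition of $\tau_i$. Write the spectral decomposition
$$(M^*)^{-1/2}M(M^*)^{-1/2}=\sum_km_k\,u_ku_k^\top .$$
Put
$$w_{jk}=u_k^\top W_ju_k,\qquad c_k=u_k^\top Su_k,\qquad a_k=b_iw_{ik}.$$
Then $\sum_kw_{jk}=1$ and $0\le a_k\le\ell_ic_k$. First-order optimality of $M^*$ in (3) says that
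$$\sum_kc_k(m_k-1)\le0. \tag{7}$$
By Jensen's inequality,
$$\log\frac{f_j(M^*)}{f_j(M)}=-\log\sum_k\frac{w_{jk}}{m_k}\le\sum_kw_{jk}\log m_k .$$
Multiply by $b_j$, sum over $j\ne i$, and use (7). This gives
$$b_i\tau_i\le\sum_k\big[(c_k-a_k)\log m_k-c_k(m_k-1)\big]. \tag{8}$$
The same passage to an eigenbasis underlies the variational formula for measured relative entropy (Berta et al., 2017).

**Step 4: Bound each term.** For $c>0$, $0\le a\le c$ and $m>0$, we claim that
$$(c-a)\log m-c(m-1)\le a^2/c .$$
If $a=c$, this is immediate. Otherwise the left side is largest at $m=1-a/c$, where it equals
$$(c-a)\log(1-a/c)+a\le-(c-a)\frac ac+a=\frac{a^2}{c}.$$
Terms of (8) with $c_k=0$ vanish. Therefore
$$b_i\tau_i\le\sum_{k:\,c_k>0}\frac{a_k^2}{c_k}\le\ell_i\sum_ka_k=\ell_ib_i .$$
This proves both bounds on the $\tau_i$. Since $M^*$ solves (3), we have $\log\Gamma=\sum_ib_i\tau_i\le\min\{1,d\max_ib_i\}$. ∎

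### A.7 Proof of Theorem 6

Write $n=2dh$. The types are $e_1,\dots,e_d$, with ample supply, and $\gamma\le1/10$. Choose their common price so that $\mathcal M$ consists of the diagonal matrices with entries at least $\gamma$ and trace at most $d/2$.

Fix a truthful mechanism. We may assume its losses are finite. For each profile, let $\sigma$ be the diagonal of $\mathbb E M^{-1}$, and let $\sigma^i$ be the diagonal of $\mathbb E\Sigma_i$. Then $\sigma^i\ge\sigma$ coordinatewise, and Jensen's inequality gives
$$\sum_{k=1}^d1/\sigma_k\le d/2. \tag{9}$$

**Step 1: The profiles.** Divide the coordinates into $d/2$ blocks of two, and assign $4h$ creators to each block. Every target is diagonal and supported on its creator's block. Its diagonal $a_i$ on that block is one of
$$a^0=(1,1),\qquad a^+=(4,1),\qquad a^-=(1,4).$$
In each block, $2h$ fixed creators have target $a^-$. The other $2h$ are *flexible*. Of these, $j\in\{h,\dots,2h\}$ have target $a^+$, and the rest have target $a^0$.

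For $y\in(0,\infty)^2$, define
$$\phi_j(y)=\frac1{4h}\sum_{i\in\text{block}}\log(a_i\cdot y)+\frac1{y_1}+\frac1{y_2},\qquad\Lambda(y)=\log(y_1+y_2).$$
We have
$$\phi_j(y)\ge\Lambda(y)+\frac1{y_1}+\frac1{y_2}\ge\Lambda(y)+4e^{-\Lambda(y)}\ge|\Lambda(y)|. \tag{10}$$
Thus $\phi_j$ has compact sublevel sets. Put $R_j(y)=\phi_j(y)-\min\phi_j$.

Optimizing over rescalings of $y$ shows that every minimizer lies on the curve $1/y_1+1/y_2=1$. Comparing with $(2,2)$ then gives $y_1+y_2\le10$. Hence the planner can realize a minimizer as the variance pair in every block simultaneously.

**Step 2: Decompose the loss.** Let $\sigma_B$ be the restriction of $\sigma$ to block $B$, and let $j_B$ be its count of $a^+$ targets. Define
$$\omega_i=\log\frac{a_i\cdot\sigma^i_B}{a_i\cdot\sigma_B}\ge0\quad(i\in B),\qquad\Omega_B=\sum_{i\in B}\omega_i .$$
The planner achieves total log-loss $4h\sum_B(\min\phi_{j_B}-1)$. By (9), the mechanism's total log-loss is at least $\sum_B\big[\Omega_B+4h(\phi_{j_B}(\sigma_B)-1)\big]$. Subtracting, and using $4h\ge1$,
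$$n\log\Gamma\ge\sum_B\big[\Omega_B+R_{j_B}(\sigma_B)\big]. \tag{11}$$

**Step 3: Efficient outcomes reward exaggeration.** We claim that there are absolute constants $c_0,C>0$ such that, for all $y,y'$,
$$\Lambda(y)-\Lambda(y')\ge c_0-C\big[R_h(y)+R_{2h}(y')\big]. \tag{12}$$
The two functions $\phi_h$ and $\phi_{2h}$ do not depend on $h$. On the curve $1/y_1+1/y_2=1$, we have $y_1y_2=y_1+y_2\ge4$, with equality only at $(2,2)$. Since
$$(4y_1+y_2)(y_1+4y_2)=4(y_1+y_2)^2+9y_1y_2,$$
the unique minimizer of $\phi_{2h}$ is $(2,2)$. On the other hand,
$$\frac{\partial\phi_h}{\partial y_1}(2,2)=\frac1{20}+\frac1{10}+\frac1{16}-\frac14\ne0 .$$
Every minimizer of $\phi_h$ therefore has $\Lambda>\log4=\Lambda(2,2)$.

Write $r=R_h(y)+R_{2h}(y')$. By compactness, there are $c_0,\varepsilon>0$ such that $r\le\varepsilon$ implies $\Lambda(y)-\Lambda(y')\ge c_0$. If $r>\varepsilon$, then (10) gives
$$\Lambda(y)-\Lambda(y')\ge-\min\phi_h-\min\phi_{2h}-r.$$
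This is at least $c_0-Cr$ for a sufficiently large absolute $C$, proving (12).

**Step 4: Truthfulness requires degradation.** Let $P$ be a profile in which a flexible creator $i\in B$ has target $a^0$. Let $P'$ be obtained by changing it to $a^+$. Truthfulness gives
$$a^0\cdot\sigma_B(P)\le a^0\cdot\sigma_B^i(P)\le a^0\cdot\sigma_B^i(P').$$
At $P'$, the inequalities $a^0\le a^+\le4a^0$ imply
$$a^0\cdot(\sigma^i_B-\sigma_B)\le a^+\cdot(\sigma^i_B-\sigma_B)\le4(e^{\omega_i}-1)\,a^0\cdot\sigma_B .$$
Since $1+4(e^\omega-1)\le e^{4\omega}$ for $\omega\ge0$, we conclude that
$$\Lambda(\sigma_B(P))\le\Lambda(\sigma_B(P'))+4\,\omega_i(P'). \tag{13}$$

**Step 5: Average over profiles.** Draw the blocks independently. With probability $1/3$ each, let $j_B$ equal $h$, equal $2h$, or be uniform on $\{h+1,\dots,2h\}$. Given $j_B$, choose the flexible creators with target $a^+$ uniformly at random.

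Fix $B$, and write $\mathbb E_j$ for expectation conditional on $j_B=j$. Changing a uniformly chosen $a^+$ target in $B$ to $a^0$ turns the conditional law for $j$ into the conditional law for $j-1$. Thus (13) gives
$$\mathbb E_{j-1}\Lambda(\sigma_B)-\mathbb E_j\Lambda(\sigma_B)\le\frac4h\,\mathbb E_j\Omega_B\qquad(h<j\le2h).$$
Each such $j$ has probability at least $1/(3h)$. Summing over $j$,
$$\mathbb E_h\Lambda(\sigma_B)-\mathbb E_{2h}\Lambda(\sigma_B)\le12\,\mathbb E\,\Omega_B .$$
Both endpoints have probability at least $1/3$. By (12), the left side is at least $c_0-3C\,\mathbb E R_{j_B}(\sigma_B)$. Hence
$$\mathbb E\big[\Omega_B+R_{j_B}(\sigma_B)\big]\ge\frac{c_0}{\max\{12,3C\}} .$$
Summing over the $d/2$ blocks and using (11) gives $\mathbb E[n\log\Gamma]\ge c\,d$ for an absolute $c>0$. Some profile therefore has $\Gamma\ge\exp(c\,d/n)$. ∎
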